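# Which Vendors Can a Budget Pay? Idle Vendors and Pricing Equilibrium in Online Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pricing game of Borodin, Lev and Strangway [5], $n$ single-item vendors compete for one buyer with a binding budget, and the market often fails to clear. We ask which sets of vendors can then be paid in a pure Nash equilibrium. For additive values $v_1\ge\dots\ge v_n>v_{n+1}=0$ we give the full answer. Define $\lambda^*$ by $\sum_i\max(v_i-\lambda^*,0)=B$, where $B$ is the budget. The possible sets are exactly the sets $\{1,\dots,k\}$ with $v_{k+1}<v_k$ and
$$v_{k+1}\le\lambda^*<v_k+v_{k+1}+\dots+v_n .$$
This follows from a characterization of all equilibria, in which the vendors who sell nothing hold down the prices of the others.

We measure welfare as in [5], without counting free items. With distinct additive values the price of stability is below 2 at every binding budget, and 2 is tight. The same bound holds for gross substitutes, provided that for each $k<n$ the best $k$-item bundle beats the next best by at least $2B/k$. The price of stability can be linear in $n$ if we merely require distinct bundle values, or if we keep the margins and allow submodular valuations. For additive valuations we also show that the worst-case ratio between the best and worst equilibrium is exactly $n-1$.

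## 1 Introduction

A buyer with limited funds usually cannot pay every vendor what it would earn in an unconstrained market. A vendor with a valuable item can then raise its price until weaker vendors no longer fit in the budget. Borodin, Lev and Strangway [5] determined when an additive buyer nevertheless pays everyone. For the remaining markets they found a base set of vendors who are paid in every equilibrium, and gave examples in which additional vendors are paid.

Those examples have a curious feature: they depend on vendors who sell nothing. An unsold item gives the buyer another use for the money, and this can stop a strong vendor from raising its price. So some weak vendors must stay out of the market in order for others to stay in.

How much of the market can be kept in business this way, and how much must be left unsold? We answer this question for additive buyers, and then examine how far the answer extends.

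### 1.1 Our Contributions

Throughout, the budget binds, meaning that it is smaller than the sum of the items' marginal values.

We first characterize every pure Nash equilibrium (PNE) for an additive buyer (Theorem 1). The buyer solves a knapsack problem and may exchange many items at once. Even so, it suffices to test each paid item separately against the unsold ones. From this we obtain the exact list of sets that can be paid (Theorem 2). Payments are harder to describe: deciding whether a given revenue vector occurs in equilibrium is NP-hard, even with four paid vendors (Theorem 3).

We next consider gross substitutes and equilibria in which all prices are positive. The analogue of our upper threshold on $\lambda^*$ is always necessary for selling $k$ items. It is sufficient when the best $k$-item bundle leads by a margin of $2B/k$ (Theorem 4).

Finally we turn to welfare, where, following [5], free items are not counted. With distinct additive values, or gross substitutes with these margins, some equilibrium loses less than the value of the best single item. Hence the price of stability is below 2 (Theorem 5). For additive valuations we close the gap between the bounds $n-2$ and $n$ of [5] on the ratio of best to worst equilibrium (Theorem 6). Two constructions, both robust to small perturbations, show that the gross substitutes result needs both of its hypotheses (Theorems 7 and 8).

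### 1.2 Previous Work

Babaioff, Nisan and Paes Leme [2] introduced the game without a budget. They showed that an efficient equilibrium exists, and that a submodular buyer pays each vendor its marginal value. Our Lemma 1 is a budgeted form of their Lemma 3. In Theorem 4 we apply their idea of raising prices until every vendor is dispensable, but to a truncated valuation.

The closest work is [5], which supplies our model and welfare measure. It settles market clearing for additive buyers and constructs market clearing equilibria for submodular ones. It also proves that the base set is the smallest set an additive buyer can pay. It does not determine the other paid sets, and gives no constant bound on the price of stability. Later work by Borodin and Rakheja [6] treats several buyers, with budgets appearing in a restricted market clearing setting.

Bhawalkar et al. [3] study a budgeted platform that maximizes value, with sellers who have costs. They observe that exact optimization admits a very poor equilibrium in which everyone asks for the whole budget. They therefore replace it with a greedy rule, under which approximate equilibria achieve a constant fraction of the optimum for weighted matroid valuations when costs are small. We keep the utility maximizing buyer and study the best exact equilibrium.

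The base equilibrium of [5] divides the budget by the constrained equal losses rule from the bankruptcy literature [1]. That this rule is the most unequal order preserving division is known there; see [4]. Corollary 1 applies this fact to equilibria.

## 2 Preliminaries

Each vendor $i\in N=\{1,\dots,n\}$, $n\ge2$, owns one item, has no costs, and posts a price $p_i\ge0$. We write $p(T)=\sum_{i\in T}p_i$ and $x^+=\max(x,0)$. We use $T+i$ and $T-i$ for adding and removing an item.

### 2.1 The Buyer

The buyer has a budget $B>0$ and a monotone valuation $v$ with $v(\emptyset)=0$. A bundle $T$ is *affordable* if $p(T)\le B$, and *slack* if $p(T)<B$. The buyer purchases an affordable bundle $X$ maximizing $U(T)=v(T)-p(T)$. Our results hold for every tie-breaking rule.

We consider additive, gross substitutes and submodular valuations. Each of these classes is contained in the next. Let
$$m_i=v(N)-v(N-i),\qquad V_k=\max_{|T|=k}v(T),\qquad R_k=v(N)-V_{k-1}.$$
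We always assume that $\sum_i m_i>B$.

**Definition 1.** Let $\Phi(x)=\sum_i(m_i-x)^+$. The *base level* $\lambda^*$ is the unique solution of $\Phi(\lambda^*)=B$.

Note that $0<\lambda^*<\max_i m_i$, and that $\Phi(x)<B$ exactly when $x>\lambda^*$. Since $R_n=\min_i m_i$, the *relative valuation constraint* of [5] is the inequality $\lambda^*<R_n$.

### 2.2 Vendor Utility and Equilibrium

Vendor $i$ earns $r_i=p_i$ if $i\in X$, and $r_i=0$ otherwise. Prices form a PNE if no vendor can earn more by changing its own price. A vendor is *paid* if $r_i>0$, and *idle* if $i\notin X$. Let $A_i$ be the largest utility of an affordable bundle that omits $i$.

**Lemma 1.** *Prices at which the buyer purchases $X$ form a PNE if and only if:*

- **(N1)** *$U(T)\le A_i$ for every $i\in X$ and every slack $T$;*
- **(N2)** *$v(T+j)-p(T)\le U(X)$ for every $j\notin X$ and every slack $T\not\ni j$.*

*Proof.* Vendor $i$ can improve exactly when some $T\not\ni i$ satisfies
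$$p(T)+r_i<B\qquad\text{and}\qquad v(T+i)-p(T)-r_i>A_i .$$
Indeed, if $i$ sells within a bundle $T+i$ at a price above $r_i$, both inequalities hold. Conversely, if they hold, then at a price slightly above $r_i$ the bundle $T+i$ is affordable and beats every affordable bundle omitting $i$.

For $i\in X$ we have $r_i=p_i$. This gives (N1) for slack bundles containing $i$, and (N1) is automatic for the others. For $i\notin X$ we have $r_i=0$ and $A_i=U(X)$, which gives (N2). ∎

## 3 Additive Valuations

Let $v_1\ge\dots\ge v_n>0$ and $v_{n+1}=0$. Then $m_i=v_i$ and $R_k=v_k+\dots+v_n$. The base set of [5] is $L=\{i:v_i>\lambda^*\}$. We write $u_i=v_i-p_i$ and $u(T)=\sum_{i\in T}u_i$.

### 3.1 A Characterization of All PNE

Fix prices $\mathbf p$ and a set $S$ of positively priced vendors. Let $Z$ be the set of vendors with price zero, let $I=N\setminus(S\cup Z)$, and put $X=S\cup Z$. For $x>0$ define
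$$f(x)=\max\{u(Q):Q\subseteq I,\ p(Q)\le x\},\qquad f^-(x)=\max\{u(Q):Q\subseteq I,\ p(Q)<x\}.$$
The function $f$ is a staircase recording what the buyer can obtain from $I$ with $x$ to spend. The theorem says that the points $(p_i,u_i)$ of the paid vendors lie on a vertical translate of this staircase.

**Theorem 1.** *For an additive buyer, $\mathbf p$ is a PNE with paid set $S$ if and only if:*

- **(i)** *$p(S)=B$;*
- **(ii)** *$v_j+u(Q)\le u_i$ whenever $i\in S$, $j\notin S$, $Q\subseteq I-j$ and $p(Q)<p_i$;*
- **(iii)** *there is a $\lambda$ such that $f^-(p_i)\le u_i-\lambda\le f(p_i)$ for all $i\in S$.*

The proof rests on the following lemma, which reduces exchanges of several paid items to exchanges of one.

**Lemma 2.** *Assume (ii), and that $u_l\ge0$ for all $l\in S$. Let $i\in D\subseteq S$ and $Q\subseteq I$, with $p(Q)\le p(D)$. Then some $Q'\subseteq Q$ satisfies*
$$p(Q')\le p_i\qquad\text{and}\qquad u(Q)-u(D)\le u(Q')-u_i .$$
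*If $p(Q)<p(D)$, we can also ensure $p(Q')<p_i$.*

*Proof.* We use induction on $|D|$. If $D=\{i\}$, take $Q'=Q$. Otherwise pick $l\in D-i$. Build $P\subseteq Q$ one item at a time, stopping once $p(P)\ge p_l$ or $P=Q$.

We have $u(P)\le u_l$. This is clear if $P$ is empty. If $j$ was the last item added, then $p(P-j)<p_l$, so (ii) gives $u(P)\le v_j+u(P-j)\le u_l$.

The set $Q\setminus P$ is empty or costs at most $p(Q)-p_l$. In either case $p(Q\setminus P)\le p(D-l)$, with strict inequality if $p(Q)<p(D)$. Apply the induction hypothesis to $D-l$ and $Q\setminus P$. ∎

*Proof of Theorem 1.* We begin with a calculation used in both directions. Assume (i), (ii), and $u_l\ge0$ on $S$. For a bundle $T$, put $D=S\setminus T$ and $Q=T\cap I$. Then
$$p(T)=B-p(D)+p(Q),\qquad U(T)\le U(X)-u(D)+u(Q),$$
with equality when $Z\subseteq T$. Lemma 2 therefore gives, for $i\in S$,
$$A_i=U(X)-u_i+f(p_i),\qquad \max_{T\text{ slack}}U(T)=U(X)-\min_{l\in S}\bigl(u_l-f^-(p_l)\bigr).$$
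So (N1) holds for all $i\in S$ exactly when
$$\max_{i\in S}\bigl(u_i-f(p_i)\bigr)\le\min_{l\in S}\bigl(u_l-f^-(p_l)\bigr),$$
which is equivalent to (iii).

**Necessity.** The buyer takes every free item, so it purchases $X$, and $u_i\ge0$ on $X$. Suppose that $X$ is slack. Then (N2) forces $X=N$, and (N1) gives $U(N)\le A_i=U(N)-u_i$ for every $i$. Hence $v(N)\le p(N)<B$, a contradiction. This proves (i).

For $i,j,Q$ as in (ii), the bundle $T=(X-i)\cup Q$ is slack. If $j\in I$, then (N2) gives $U(T)+v_j\le U(X)$. If $j\in Z$, then (N1) gives the same inequality, since $A_j\le U(X)-v_j$. This is (ii), and (iii) follows from the calculation above.

**Sufficiency.** First, $u_i>0$ on $S$. If $S\ne N$, this follows from (ii) with $Q=\emptyset$. If $S=N$, then (iii) makes the $u_i$ equal, and they sum to $v(N)-B>0$.

The calculation above now gives (N1) on $S$. Moreover, Lemma 2 and (ii) give
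$$U(T)+v_j\le U(X)\quad\text{for every slack }T\text{ and every }j\in Z\cup(I\setminus T). \tag{1}$$
This is (N2). It also gives (N1) for $j\in Z$, because $X-j$ is affordable.

It remains to check that $X$ is purchased. If an affordable $T$ contains some $j\in I$, then $T-j$ is slack, and (1) gives $U(T)\le U(X)-p_j<U(X)$. Proper subsets of $X$ are also strictly worse than $X$. ∎

### 3.2 Which Vendors Can Be Paid

**Theorem 2.** *For an additive buyer, $S$ is the paid set of some PNE if and only if $S=\{1,\dots,k\}$ for some $k\ge1$ with*
$$v_{k+1}<v_k\qquad\text{and}\qquad v_{k+1}\le\lambda^*<R_k .$$
*Each such set is the purchased bundle of a PNE in which all prices are positive.*

*Proof.* **Necessity.** By (i), $S$ is nonempty. By (ii), $v_j\le u_i<v_i$ for $i\in S$ and $j\notin S$. Hence $S=\{1,\dots,k\}$ with $v_{k+1}<v_k$. Also
$$B=\sum_{i\le k}(v_i-u_i)\le\Phi(v_{k+1}),$$
so $v_{k+1}\le\lambda^*$.

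By (iii), $\lambda\le u_k<v_k$. Since $f\le R_{k+1}$, every $i\in S$ satisfies $u_i\le\lambda+f(p_i)<R_k$, and so $p_i>(v_i-R_k)^+$. The terms $(v_i-R_k)^+$ with $i>k$ vanish. Thus $B>\Phi(R_k)$, that is, $\lambda^*<R_k$.

**Sufficiency.** Let $H_t=v_{k+1}+\dots+v_{k+t}$, with $H_0=0$. Take $\lambda\in[v_{k+1},v_k)$ and $q>0$. Give every vendor $j>k$ the price $q$, and for $i\le k$ set
$$p_i=\min_{0\le t\le n-k}\bigl\{tq+(v_i-\lambda-H_t)^+\bigr\}. \tag{2}$$
All these prices are positive. The best $t$ items of $I$ cost $tq$ and have utility $H_t-tq$.

A minimizing $t$ in (2) satisfies $tq\le p_i$ and $u_i-\lambda\le H_t-tq$. Hence $u_i-\lambda\le f(p_i)$. For any $t$ with $tq<p_i$, (2) forces $p_i\le tq+v_i-\lambda-H_t$. Hence $f^-(p_i)\le u_i-\lambda$. This proves (iii). Condition (ii) follows, since $v_j+u(Q)\le\lambda+f^-(p_i)\le u_i$.

We now choose $\lambda$ and $q$ so that (i) holds. At $q=v_1$ we have $p_i=v_i-\lambda$, so $p(S)=\Phi(\lambda)$. If $\lambda^*<v_k$, take $\lambda=\lambda^*$ and $q=v_1$.

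Otherwise $v_k\le\lambda^*<R_k$. Take $\lambda$ close enough to $v_k$ that $\lambda+R_{k+1}>\lambda^*$. At $q=v_1$ we have $p(S)=\Phi(\lambda)>B$. As $q\to0$,
$$p(S)\to\sum_{i\le k}(v_i-\lambda-R_{k+1})^+\le\Phi(\lambda+R_{k+1})<B .$$
Since (2) is continuous in $q$, some $q>0$ gives $p(S)=B$. ∎

The case $k=n$ is the market clearing criterion of [5], and the smallest admissible $k$ is $|L|$.

**Example 1.** Let $\mathbf v=(10,5,4,3,2,1)$ and $B=5$. Then $\lambda^*=5$, and the base equilibrium pays only vendor 1. Since $R_4=6$ and $R_5=3$, the admissible values of $k$ are $1,2,3,4$. For $k=4$, taking $\lambda=5/2$ and $q=1/12$ gives the PNE
$$\mathbf p=\left(\tfrac{14}{3},\tfrac16,\tfrac1{12},\tfrac1{12},\tfrac1{12},\tfrac1{12}\right).$$
Two idle items of total value 3 raise the value of the paid set from 10 to 22.

### 3.3 How the Budget Is Divided

Idle vendors can only make the division of the budget more equal than in the base equilibrium.

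**Corollary 1.** *In every PNE with an additive buyer, both $r_i$ and $v_i-r_i$ are non-increasing in $i$. Moreover, for every $t$,*
$$\sum_{i\le t}r_i\le\sum_{i\le t}(v_i-\lambda^*)^+ .$$

*Proof.* For paid vendors with $p_i>p_j$, (iii) gives
$$u_i-\lambda\ge f^-(p_i)\ge f(p_j)\ge u_j-\lambda .$$
Since $v_i=p_i+u_i$, both $p_i$ and $u_i$ are non-increasing on $S$. Condition (ii) extends the first claim to the unpaid vendors.

The differences $r_i-(v_i-\lambda^*)^+$ are therefore non-decreasing on $L$ and non-negative after it. They sum to zero, so their partial sums are non-positive. ∎

The exact set of possible divisions is computationally harder than the list in Theorem 2.

**Theorem 3.** *Given additive values, a budget and a vector $\mathbf r$, it is NP-hard to decide whether some PNE has revenues $\mathbf r$. This holds even when $\mathbf r$ has four non-zero entries.*

*Proof.* We reduce from Partition [9]: given positive integers $c_1,\dots,c_s$ with sum $2K$, does some subset sum to $K$? Let $\eta=1/(4K)$. Create one vendor of value $c_j$ and revenue zero for each $j$. Create four more vendors, with values $r_i+u_i$, where
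$$(r_1,r_2,r_3,r_4)=\eta\,(2K,\ K+1,\ K,\ 1),$$
$$u_1=2K+2(1-\eta)K,\qquad u_2=u_3=2K+(1-\eta)K,\qquad u_4=2K .$$
Let $B=r_1+r_2+r_3+r_4$.

Suppose that some subset sums to $K$. Price the four vendors at $r_i$ and the others at $\eta c_j$. Then $f(x)$ is $1-\eta$ times the largest subset sum not exceeding $x/\eta$. Condition (iii) holds with $\lambda=2K$, and (ii) follows because $c_j\le\lambda$. So these prices form a PNE.

Conversely, suppose that a PNE has these revenues. Since $0\le f^-\le f\le2K$, condition (iii) for vendors 1 and 4 gives $2K-2\eta K\le\lambda\le2K$. For vendors 2 and 3 it gives
$$u_3-\lambda\le f(r_3)\le f^-(r_2)\le u_2-\lambda=u_3-\lambda .$$
Thus $|f(r_3)-K|\le1/4$. A set attaining $f(r_3)$ costs at most $1/4$, so its value is an integer in $[K-\frac14,K+\frac12]$. That value is $K$. ∎

## 4 Gross Substitutes Valuations

Gross substitutes valuations are submodular and satisfy the exchange properties below. The first is due to Fujishige and Yang [7], and the other two to Murota and Shioura [11]; see [10, Theorem 3.7 and Remark 3.3].

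- **(G1)** For $h\in S\setminus T$, either $v(S)+v(T)\le v(S-h)+v(T+h)$, or $v(S)+v(T)\le v(S-h+j)+v(T+h-j)$ for some $j\in T\setminus S$.
- **(G2)** If $|S|=|T|$, the second alternative in (G1) holds.
- **(G3)** If $|S|<|T|$, then $v(S)+v(T)\le v(S+l)+v(T-l)$ for some $l\in T\setminus S$.

Applying (G3) to best sets of sizes $k-1$ and $k+1$ shows that $V_k$ is concave in $k$. Applying it to sizes $k-1$ and $k$ shows that every best $k$-set contains a best $(k-1)$-set.

**Definition 2.** For $1\le k<n$, the *margin* $\gamma_k$ is the difference in value between the best and second best sets of size $k$. It is zero if they tie.

**Theorem 4.** *Let $v$ be a gross substitutes valuation.*

1. *If a PNE with all prices positive sells $k$ items, then $k\ge1$, these items form the best $k$-set, and $\lambda^*<R_k$.*
2. *If $1\le k<n$, $\lambda^*<R_k$ and $\gamma_k\ge2B/k$, then some PNE with all prices positive sells exactly the best $k$-set.*

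For $k=n$, the condition $\lambda^*<R_n$ alone is sufficient, by [5, Theorem 3].

*Proof.* **Part 1.** Let $S$ be the purchased set. It is nonempty by (N2) with $T=\emptyset$. For $h\in S$ and $j\notin S$, the buyer's optimality and (N2) give
$$v(S-h)\le v(S)-p_h,\qquad v(S-h+j)\le v(S)-p_h. \tag{3}$$
If $T\ne S$ were a best $k$-set, (G2) and (3) would give $v(S)+V_k<v(S)+V_k$. So $S$ is the unique best $k$-set. Next, (G1) with $T=N-h$, together with (3) and monotonicity, gives $p_h\le m_h$ for all $h\in S$.

Fix $i\in S$ and a bundle $T\not\ni i$. By submodularity,
$$v(N-i)-v(T)\ge\sum_{h\in(N-i)\setminus T}m_h\ge p\bigl((S-i)\setminus T\bigr).$$
Hence $A_i\le v(N-i)-p(S-i)$.

Choose $h\in S$ with $v(S-h)=V_{k-1}$. The bundle $S-h$ is slack, so (N1) gives
$$V_{k-1}+p_h\le v(N-i)+p_i .$$
Thus $p_i>(m_i-R_k)^+$ for $i\in S$. For $i\notin S$ we have $v(N-i)\ge V_{k-1}$, so $m_i\le R_k$. Therefore $B\ge p(S)>\Phi(R_k)$.

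**Part 2.** Let $S$ be the best $k$-set, and put
$$\delta=V_k-V_{k-1},\qquad d=\max_{l\notin S}\bigl(v(S+l)-v(S)\bigr).$$
Choose $h\in S$ with $v(S-h)=V_{k-1}$, and $l$ attaining $d$. Submodularity gives $v(S-h+l)\ge V_{k-1}+d$, so $\gamma_k\le\delta-d$.

For $0<\varepsilon\le\gamma_k/2$, let $\tau=V_{k-1}+\varepsilon$ and $\lambda=V_k-\tau$. Then
$$\lambda=\delta-\varepsilon\ge d+\varepsilon. \tag{4}$$

*Constructing the prices.* Consider an auxiliary buyer with no budget, whose value is capped at $\tau$. Its utility is
$$\bar U(T)=\min\{v(T),\tau\}-p(T).$$
Start with every price equal to $\varepsilon$. Then $S$ maximizes $\bar U$, with value $\tau-k\varepsilon$. This is immediate against sets of size at least $k$. Against a set of size $t<k$, it follows from concavity, which gives $V_t\le V_{k-1}-(k-1-t)\varepsilon$.

Go through the vendors $i\in S$ once, in a fixed order, and raise $p_i$ by
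$$\bar U(S)-\max_{T\not\ni i}\bar U(T).$$
If this amount is positive, all current maximizers contain $i$, and they remain maximizers after the raise. So the family of maximizers only grows. At the end it contains $S$, and for each $i\in S$ it contains a set $Y_i\not\ni i$.

The final prices are continuous in $\varepsilon$. The inequality $\bar U(S)\ge\bar U(N-i)$ gives
$$p_i\le\bigl(\tau-v(N-i)\bigr)^++(n-k)\varepsilon\le(m_i-R_k)^++n\varepsilon .$$
So $p(S)\le\Phi(R_k)+n^2\varepsilon<B$ for small $\varepsilon$. At $\varepsilon=\gamma_k/2$ we have $p(S)\ge k\gamma_k/2\ge B$. Fix $\varepsilon$ such that $p(S)=B$.

*Condition (N1).* Let $T$ be slack. Since $\bar U(T)\le\tau-B$, we must have $v(T)<\tau$, and hence
$$U(T)\le\tau-B=U(S)-\lambda. \tag{5}$$
On the other hand, $\bar U(Y_i)=\tau-B$ implies $p(Y_i)\le B$ and $U(Y_i)\ge\tau-B$. This proves (N1).

*Condition (N2).* Let $T$ be slack, let $j\notin S\cup T$, and put $C=T+j$. We show that $v(C)-p(T)\le U(S)$.

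- Suppose $|C|>k$. By (G3), some $l\in C\setminus S$ has $v(C-l)\ge v(C)-d$. Since $p_l=p_j$, the bundle $C-l$ costs $p(T)$ and is slack. By (5) and (4), $v(C)-p(T)\le U(S)-\lambda+d\le U(S)$.
- Suppose $C$ is slack. By (5) and (4), $v(C)-p(T)=U(C)+\varepsilon\le U(S)$.
- Suppose $|C|\le k$ and $p(C)\ge B$. Items outside $S$ cost $\varepsilon$ and items in $S$ cost at least $\varepsilon$, so $|C|=k$ and $p(C)=B$. Then $v(C)-p(T)\le U(S)-\gamma_k+\varepsilon\le U(S)$.

Finally, $S$ is purchased. An affordable bundle containing some $j\notin S$ has utility at most $U(S)-\varepsilon$, by the inequality just proved. Proper subsets of $S$ are slack, so they are strictly worse than $S$ by (5). Lemma 1 completes the proof. ∎

## 5 Social Welfare

As in [5], the welfare of an equilibrium is the value of its paid set. The price of stability (PoS) is $v(N)$ divided by the highest welfare of a PNE. The price of anarchy (PoA) is $v(N)$ divided by the lowest.

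### 5.1 The Best Equilibrium

**Theorem 5.** *Suppose that $v$ is additive with distinct item values, or that $v$ is gross substitutes with $\gamma_k\ge2B/k$ for all $1\le k<n$. Then some PNE with all prices positive has welfare at least $v(N)-\lambda^*$, and $\mathrm{PoS}<2$. In the additive case, $\mathrm{PoS}<1+1/|L|$. The constant 2 is tight in both cases.*

*Proof.* Let $k\le n$ be the largest index with $R_k>\lambda^*$. It exists because $R_1=v(N)>\lambda^*$. Since $R_{n+1}=0$, we have $R_{k+1}\le\lambda^*$. In the additive case this implies $v_{k+1}\le\lambda^*$, so Theorem 2 applies. In the other case Theorem 4 applies, or [5, Theorem 3] if $k=n$.

We obtain a PNE with positive prices and welfare $V_k=v(N)-R_{k+1}\ge v(N)-\lambda^*$. Since $\lambda^*<\max_i m_i\le V_1\le V_k$, we get $\mathrm{PoS}<2$. In the additive case, $V_k\ge v(L)>|L|\lambda^*$ gives the sharper bound.

For tightness take the additive values $(1+2B,1)$, which satisfy both hypotheses. By Theorem 2 only vendor 1 can be paid, so the PoS tends to 2 as $B\to0$. ∎

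Distinctness matters. For the values $(1+B,1,\dots,1)$, Theorem 2 allows only $k=1$, and the PoS tends to $n$ as $B\to0$. The reason is that an idle vendor would undercut any paid vendor of equal value.

**Theorem 6.** *Over additive markets with $n$ vendors, the supremum of $\mathrm{PoA}/\mathrm{PoS}$ is exactly $n-1$.*

*Proof.* If $k=n$ is admissible in Theorem 2, then $\lambda^*<v_n$. No other $k$ is then admissible, and the ratio is 1. Otherwise every PNE has welfare between $V_1$ and $V_{n-1}\le(n-1)V_1$.

Now let $v_i=1+(n-i)B$ with $B<1/n$. Then $\lambda^*=v_2<2<R_{n-1}$, so both $k=1$ and $k=n-1$ are admissible. The ratio tends to $n-1$ as $B\to0$. ∎

### 5.2 When Every Equilibrium Is Poor

For additive valuations, breaking ties arbitrarily restores a good equilibrium. We now give two non-additive markets that no small perturbation repairs. In both, the buyer's choices are largely determined by a coarse ranking of the bundles.

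**Lemma 3.** *Let $\sigma$ map bundles to a totally ordered set, so that $\sigma(T)>\sigma(T')$ implies $v(T)>v(T')+B$. Consider a PNE with purchased bundle $X$. For $i\in X$, let $Y_i$ be an affordable bundle omitting $i$ with utility $A_i$. Then:*

- **(P1)** *$\sigma(T)\le\sigma(X)$ for every affordable $T$;*
- **(P2)** *$\sigma(T+j)\le\sigma(X)$ for every slack $T$ and idle $j\notin T$;*
- **(P3)** *$\sigma(Y_i)\ge\sigma(T)$ for every $i\in X$ and slack $T$.*

*Proof.* A bundle of higher score gives strictly higher utility whenever both payments lie in $[0,B]$. The three claims now follow from the buyer's optimality, (N2) and (N1), respectively. ∎

**Theorem 7.** *For every $n\ge3$ there is a nonempty open set of monotone submodular valuations such that, for all sufficiently small $B$, a PNE exists, every PNE pays at most two vendors, and $\mathrm{PoS}>n/4$.*

*Proof.* Distinguish two items $a$ and $b$. Define the *level* of a bundle by $\ell(T)=|T|+|T\cap\{a,b\}|$, and let
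$$\pi(T)=\begin{cases}
0&\text{if }T=\emptyset\text{ or }\{a,b\}\subseteq T,\\
1&\text{if }T\cap\{a,b\}=\{b\}\text{ and }\ell(T)\text{ is even},\\
1&\text{if }T\cap\{a,b\}=\{a\}\text{ and }\ell(T)\text{ is odd},\\
-1&\text{otherwise.}
\end{cases}$$
Fix $0<\rho\le1/(100n^2)$ and $B<\rho/2$. Let $v$ be any set function with $v(\emptyset)=0$ that is within $\rho/4$ of
$$\ell-4\rho\ell^2+\rho\pi$$
on every bundle.

A bundle of higher level is worth more by over $1/2$. So $v$ is monotone and the budget binds. Each second difference $v(T+i+j)-v(T+i)-v(T+j)+v(T)$ is at most $-8\rho+4\rho+\rho<0$, so $v$ is submodular. Within a level, a higher $\pi$ adds at least $\rho/2>B$ to the value. Hence Lemma 3 applies to $\sigma=(\ell,\pi)$, ordered lexicographically.

If every vendor asks $B$, the buyer purchases $\{b\}$ and only the empty bundle is slack. By Lemma 1 this is a PNE.

Now suppose that some PNE pays a vendor $c\notin\{a,b\}$. The bundle $X-c$ is slack, so (P2) forces $a,b\in X$. Put $t=\ell(X)\ge5$. We treat even $t$; for odd $t$, exchange the roles of $a$ and $b$. By (P3) and (P1),
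$$(t-1,0)\le\sigma(Y_a)\le(t,0).$$
A bundle of level $t-1$ that omits $a$ has $\pi=-1$. A bundle of level $t$ that omits $a$ and contains $b$ has $\pi=1$. So $Y_a$ has level $t$ and omits both $a$ and $b$.

Thus $Y_a$ has $t$ items outside $\{a,b\}$, whereas $X$ has $t-4$. Choose two idle items $j,j'\in Y_a$, and let
$$T_1=X-a+j+j',\qquad T_2=Y_a+a-j-j'.$$
Since $\sigma(T_1)=(t,1)$, (P1) gives $p(T_1)>B$. But $p(T_1)+p(T_2)=p(X)+p(Y_a)\le2B$, so $T_2$ is slack. The bundle $T_2+j$ has level $t+1$, contradicting (P2).

Every PNE therefore has welfare at most $v(\{a,b\})<4$, while $v(N)>n$. ∎

This open set contains valuations whose bundle values are all distinct. These satisfy every margin condition of Theorem 5 once $B$ is small. Conversely, when $\gamma_1\ge2B$, it is a PNE for every vendor to ask $B$, as in the example of [3]. For submodular $v$ its welfare is $V_1\ge v(N)/n$. Under the margin conditions, the worst-case PoS is thus 2 for gross substitutes and $\Theta(n)$ for submodular valuations.

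Our last result shows that the margins cannot be replaced by the mere absence of ties.

**Theorem 8.** *For every even $n\ge4$ and $B=1/2$, there is a gross substitutes valuation $\sigma$ such that every valuation sufficiently close to $\sigma$ has a PNE and has $\mathrm{PoS}>n/6$. These include gross substitutes valuations whose bundle values are all distinct.*

*Proof.* The items are $a$, $b$, and $(n-2)/2$ disjoint pairs. Under $\sigma$, item $a$ contributes 10 and item $b$ contributes 7. A pair contributes 24 if one of its members is taken, and 28 if both are.

This is a sum of gross substitutes valuations on disjoint sets, so it is gross substitutes. Adding a small generic additive function preserves this property and makes all bundle values distinct.

Let $\eta=1/(20n)$, and let $v$ be within $\eta/2$ of $\sigma$ on every bundle. The budget binds, and Lemma 3 applies because $\sigma$ is integer valued. If $a$ asks $B$ and everyone else asks zero, then $N$ is purchased and every slack bundle omits $a$. Each $N-i$ is then at least as good as any slack bundle, so this is a PNE.

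Consider any PNE, and call $\sigma(X)-\sigma(T)$ the *loss* of $T$. Call a purchased pair member *lone* if its partner is idle. We show that the paid set lies within $\{a,b\}$ and at most two lone items.

If $X=N$ and $h$ is paid, (P3) for $a$ shows that $N-h$ has loss at least 10. So $h=a$, and we are done. Assume now that some vendor is idle. Idle vendors have positive prices, and $p(X)=B$ by (P2). By (N2) with $T=X-i$,
$$p_i\le\eta\quad\text{whenever }i\text{ is paid, }j\text{ is idle and }\sigma(X-i+j)\ge\sigma(X). \tag{6}$$

**Step 1: $X$ meets every pair.** By (6), lone items cost at most $\eta$. Since $n\eta<B$, some paid item is not lone. Removing it gives a slack bundle of loss at most 10. If $X$ missed a pair, adding a member of that pair would gain 24, contradicting (P2).

**Step 2: idle pair members cost at most $2\eta$.** Let $j$ be such an item, and let $i\in X$ be its partner. By (P3) and Step 1, $Y_i$ has loss at most 10.

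Suppose $j\notin Y_i$. Then $Y_i$ loses 24 on this pair, so it gains over $X$ elsewhere. Since $X$ meets every pair, $Y_i$ contains an idle item $h$ whose removal lowers $\sigma(Y_i)$ by at most 10. The bundle $Y_i-h$ is slack, and $Y_i-h+j$ has loss at most $10+10-24<0$. This contradicts (P2).

So $j\in Y_i$. If $p_j>p_i+\eta$, then $Y_i-j+i$ is slack and has higher utility than $Y_i$, contradicting (N1). Hence $p_j\le p_i+\eta\le2\eta$.

**Step 3: there are at most two lone items.** Let $J$ be the set of idle pair members. By Step 1 there are $|J|$ lone items. If $J$ is empty, then $a$ or $b$ is idle. Removing a pair member loses only 4, so by (P2) no pair member is paid, and we are done.

Otherwise (6) applies to every paid pair member. With Step 2, all pair members together cost at most $2n\eta=1/10$. So some $h\in\{a,b\}$ is paid at least $1/5$. The bundle $T=(X-h)\cup J$ is slack and has loss $\sigma(\{h\})-4|J|$. By (P1) this loss is non-negative, so $|J|\le2$.

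**Step 4: no member of a fully purchased pair is paid.** Suppose that one is. Removing it gives a slack bundle of loss 4, so $a,b\in X$ by (P2). Then (P3) for $a$ gives $10-4|J|\le4$, so $|J|=2$. Since the loss of $T$ is non-negative, $h=a$, and that loss is 2.

By (P1) and (P3), the loss of $Y_b$ lies in $[0,2]$. But if $a\in Y_b$, this loss is congruent to 3 modulo 4. If $a\notin Y_b$, it is at least $17-8=9$. Both are impossible.

The paid set therefore has value below 66, while $v(N)>14n-12\ge11n$. Hence $\mathrm{PoS}>n/6$. ∎

## 6 Conclusion and Future Work

For an additive buyer, the base level $\lambda^*$ governs the whole range of equilibrium outcomes. Vendors worth more than $\lambda^*$ are always paid. When values are distinct, a vendor is paid in some equilibrium exactly when it and all weaker vendors together are worth more than $\lambda^*$. Leaving at most $\lambda^*$ of value unsold is then enough to keep everyone else in business. The same guarantee holds for gross substitutes with sufficient margins, and can fail by a linear factor without either hypothesis.

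For gross substitutes with small margins, we do not know which sets can be paid; Theorem 8 shows that the threshold of Theorem 4 is then not sufficient. Our welfare results also concern exact equilibria, in which some positive prices may be small. It would be interesting to determine the paid sets when vendors must charge at least a given minimum price.
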